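# AN ELEMENTARY CONVERGENCE PROOF FOR AN ADAPTIVE NASH SCHEME IN QUADRATIC GAMES WITH GAUSSIAN INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papavassilopoulos studied an adaptive scheme for a repeated two-player quadratic game with independent Gaussian data. He showed that an eigenvalue condition is necessary and sufficient for the scheme to converge from every initial condition to a nonrandom Nash solution, in mean square and with probability one. We give a short self-contained proof that uses no covariance recursion, martingale convergence theorem or maximal inequality.

**Key words.** Nash equilibrium, adaptive games, linear stochastic approximation

**AMS subject classifications.** 62L20, 60F15, 91A05, 91A26

**1. Introduction.** This paper gives a new proof of the main theorem of Papavassilopoulos [1]. Two players repeat a static quadratic game with private Gaussian measurements, and neither knows the other's cost. Each estimates from past play how the opponent's action is correlated with his own measurement, and responds optimally to that estimate. Their gains then follow a linear Robbins–Monro recursion [2] with step $1/t$. According to the theorem, the gains converge from every initial condition to nonrandom equilibrium gains, in mean square and with probability one, exactly when the eigenvalues of a certain block matrix have positive real parts.

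The proof in [1] derives recursions for the means and for all second moments, and analyzes them by four lemmas on deterministic recursions. It then solves a matrix equation to verify the hypothesis of a lemma of Blum [3], which rests on Doob's convergence theorem. We know of no later proof devoted to this theorem, but general results give a shorter route to sufficiency. One combines a quadratic Lyapunov function with the supermartingale method of Gladyshev [4] and Robbins and Siegmund [5]; see [6], and [7] for a recent treatment that includes linear recursions. Neri, Pischke and Powell [8] use Ville's maximal inequality in place of the convergence theorem. For necessity, the closest work is that of Chen, Duan, Mei and Bullo [9], who characterize mean square convergence of linear recursions to a possibly random limit. To exclude a nonrandom limit in the critical case, they impose lower bounds on the noise, formulated along Jordan blocks.

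Our proof has three steps. The first, a mean square rate, is standard: it uses Lyapunov's quadratic form and an induction of the kind introduced by Chung [10]. The simplification is in the other two. For convergence with probability one, a single use of the Cauchy–Schwarz inequality shows that the increments of the squared error are absolutely summable. This replaces the supermartingale construction together with the theorem applied to it. The principle that a mean square rate forces a slowly varying sequence to converge almost surely is old, and appears with subsequence arguments in [11] and [12]. For necessity, we observe that the mean square error along an offending left eigenvector cannot decrease. This handles unstable, imaginary and zero eigenvalues at once, with no asymptotic estimates.

The scheme is described in § 2. The whole proof is in § 3, followed by the statement of the theorem and some remarks, and § 4 concludes. Appendix A contains a supplement that the proof does not use.

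**2. The stochastic game.** Let $x_1,x_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. At stage $t$, player $i$ observes $y_{it}=C_ix_t\in\mathbb R^{n_i}$ and chooses $u_i\in\mathbb R^{m_i}$, at cost
$$E[\tfrac12u_i'u_i+u_i'R_iu_j+u_i'S_ix_t],\qquad \{i,j\}=\{1,2\}.$$
Here $C_i,R_i,S_i$ are constant real matrices, and a prime denotes transposition without conjugation. The measurements are normalized as in [1, (20)]:
$$C_iC_i'=I,\qquad C_1C_2'=[\,\operatorname{diag}(\sigma_1,\dots,\sigma_{n_1})\ \ 0\,],\qquad n_1\le n_2,\quad 1\ge\sigma_1\ge\dots\ge\sigma_{n_1}\ge0. \tag{1}$$
The Nash equations for linear strategies $u_i=L_iy_{it}$ are [1, (21)]
$$L_i+R_iL_jC_jC_i'+S_iC_i'=0,\qquad \{i,j\}=\{1,2\}. \tag{2}$$
A *solution* is a pair of constant real matrices satisfying (2). We do not assume that one exists or that it is unique. The adaptive scheme [1, (27)] starts from arbitrary constant matrices $L_{1,1},L_{2,1}$ and sets
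$$L_{i,t+1}=L_{it}-\frac1t\,[L_{it}+R_iL_{jt}\,y_{jt}y_{it}'+S_iC_i'],\qquad t\ge1. \tag{3}$$
The condition to be examined is that all eigenvalues of $I+\sigma_1B$ have positive real parts:
$$\operatorname{Re}\lambda(I+\sigma_1B)>0,\qquad B=\begin{bmatrix}0&R_1\\R_2&0\end{bmatrix}. \tag{4}$$

List the entries of $(L_{1t},L_{2t})$ in a vector $z_t$, and those of $(S_1C_1',S_2C_2')$ in a vector $c$. Since $y_{jt}y_{it}'=C_jx_tx_t'C_i'$, the scheme takes the form
$$z_{t+1}=z_t-\frac1t\,g_t,\qquad g_t=A(x_t)z_t+c, \tag{5}$$
where the matrix $A(x)$ is a polynomial in $x$ and $A(0)=I$. With $Q=E[A(x_t)]$, system (2) becomes $Qz+c=0$.

By (1), $Q$ acts as $I+\sigma_kB$ on the pair formed by the $k$th columns of $L_1$ and $L_2$, for $k\le n_1$, and as the identity on any remaining columns of $L_2$. Its eigenvalues are therefore the numbers $1+\sigma_k\mu$, with $\mu$ an eigenvalue of $B$, and possibly $1$. Each $1+\sigma_k\mu$ lies on the segment from $1$ to $1+\sigma_1\mu$. Hence (4) is equivalent to $\alpha>0$, where
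$$\alpha=\min\operatorname{Re}\lambda(Q).$$

**3. Convergence of the scheme.** Suppose that $z^*$ is a solution, and put $e_t=z_t-z^*$. As a polynomial in $x_1,\dots,x_{t-1}$, the vector $e_t$ is square integrable and independent of $x_t$. We have $g_t=A(x_t)e_t+(A(x_t)z^*+c)$, and the last term has mean zero. Thus
$$E[g_t\mid x_1,\dots,x_{t-1}]=Qe_t,\qquad E\|g_t\|^2\le K(1+E\|e_t\|^2) \tag{6}$$
for any fixed norm, with $K$ independent of $t$.

*Mean square convergence.* Let $b<\min(1,2\alpha)$, and choose $a$ with $b/2<a<\alpha$. The eigenvalues of $M=Q-aI$ have positive real parts, so
$$\langle p,q\rangle=\int_0^\infty(\exp(-sM)p)'(\exp(-sM)q)\,ds$$
is an inner product. Let $\|\cdot\|$ be its norm and $|\cdot|$ the Euclidean norm. Integrating the derivative of $|\exp(-sM)p|^2$ gives $2\langle p,Mp\rangle=|p|^2\ge0$, so $\langle p,Qp\rangle\ge a\|p\|^2$.

Put $v_t=E\|e_t\|^2$. Expanding $\|e_t-g_t/t\|^2$ and using (6), we get
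$$v_{t+1}\le\Bigl(1-\frac{2a}t+\frac K{t^2}\Bigr)v_t+\frac K{t^2}. \tag{7}$$
Choose an integer $T\ge\max(1,2a)$ such that
$$1-\frac{2a}t+\frac K{t^2}+\frac K{t^{2-b}}\le\Bigl(1+\frac1t\Bigr)^{-b}\qquad\text{for }t\ge T. \tag{8}$$
This is possible because the two sides are $1-2a/t+o(1/t)$ and $1-b/t+o(1/t)$. Choose $D\ge1$ with $v_T\le DT^{-b}$. If $t\ge T$ and $v_t\le Dt^{-b}$, then (7) and (8) give $v_{t+1}\le D(t+1)^{-b}$. By induction and the equivalence of norms,
$$E|e_t|^2=O(t^{-b})\qquad\text{for every }b<\min(1,2\alpha). \tag{9}$$
If (4) holds, then $Q$ is invertible, so there is exactly one solution $z^*$. We may also take $b>0$, and so $z_t\to z^*$ in mean square.

*Convergence with probability one.* Assume (4) and fix such a $b>0$. By (6) and (9), $E\|g_t\|^2$ is bounded. The Cauchy–Schwarz inequality gives
$$E\,\bigl|\,\|e_{t+1}\|^2-\|e_t\|^2\bigr|=\frac1t\,E\,|\langle e_{t+1}+e_t,\,g_t\rangle|\le\frac{\sqrt{v_{t+1}}+\sqrt{v_t}}{t}\,\bigl(E\|g_t\|^2\bigr)^{1/2}=O(t^{-1-b/2}). \tag{10}$$
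The series $\sum_t\bigl|\,\|e_{t+1}\|^2-\|e_t\|^2\bigr|$ therefore has finite expectation, and is finite with probability one. So $\|e_t\|^2$ converges with probability one. Since $v_t\to0$, Fatou's lemma shows that the limit is zero.

*Necessity.* Assume that for every $z_1$ the iterates converge in mean square to a solution $z^*$, which may depend on $z_1$. Let $w$ be a complex vector with $w'Q=\lambda w'$ and $\operatorname{Re}\lambda\le0$. To obtain $\alpha>0$, we must show that $w=0$.

Fix $z_1$, let $z^*$ be its limit, and put $\zeta_t=w'e_t$. By (5) and (6),
$$E[\zeta_{t+1}\mid x_1,\dots,x_{t-1}]=(1-\lambda/t)\,\zeta_t.$$
Since $|1-\lambda/t|\ge1$, Jensen's inequality shows that $E|\zeta_t|^2$ is nondecreasing. It also tends to zero, so it is zero for all $t$. In particular,
$$w'(A(x_1)z_1+c)=\zeta_1-\zeta_2=0\qquad\text{with probability one.} \tag{11}$$
The left side is a polynomial in the standard Gaussian vector $x_1$, so it vanishes identically. Setting $x_1=0$ gives $w'(z_1+c)=0$. As $z_1$ is arbitrary, $w=0$.

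Together, the three steps establish the main theorem of [1].

**THEOREM.** *Let the $x_t$ be independent standard Gaussian vectors and let (1) hold. The iterates of (3) converge from every initial condition to a solution of (2), in mean square and with probability one, if and only if*
$$\operatorname{Re}\lambda\left(\begin{bmatrix}I&\sigma_1R_1\\ \sigma_1R_2&I\end{bmatrix}\right)>0.$$
*In that case (2) has exactly one solution.*

*Remark 1.* The mean square and almost sure arguments in [1] are written for $c=0$. Moving the origin to $z^*$ does not by itself reduce the problem to that case, because the additive noise $A(x_t)z^*+c$ remains. Here it is covered by the constant term in (6).

*Remark 2.* The necessity argument uses only mean square convergence. Appendix A shows that convergence in probability to a solution, from every initial condition, also implies (4). Each of the two modes of convergence in the theorem is thus separately equivalent to (4).

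*Remark 3.* Solutions must be understood as nonrandom, as they are in § 2. Take all dimensions equal to one, $C_i=R_i=1$ and $S_i=0$. Then (4) fails and (2) reads $L_1+L_2=0$. The sum $r_t$ and the difference $d_t$ of the two gains satisfy
$$r_{t+1}=\Bigl(1-\frac{1+x_t^2}t\Bigr)r_t,\qquad d_{t+1}=\Bigl(1+\frac{x_t^2-1}t\Bigr)d_t.$$
The first two steps above, with $Q=2$, give $r_t\to0$ in both senses. The martingale $d_t$ has bounded second moments $d_1^2\prod_{k<t}(1+2/k^2)$, so it too converges in both senses. The gains therefore converge to a random point of the solution set. Their means converge to the solution $(d_1/2,-d_1/2)$. Hence necessity cannot be deduced from the means alone, and the "only if" part of the auxiliary Theorem 1′ of [1] needs an exception for singular $Q$.

**4. Conclusions.** The theorem follows from the scalar recursion (7), the estimate (10) and the monotonicity of one second moment. The structure of the game enters only through the spectrum of $Q$ and the identity $A(0)=I$. Estimate (10) exploits the polynomial rate available for the step $1/t$, and we do not claim that it replaces the supermartingale method for arbitrary Robbins–Monro steps.

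**Appendix A.**

**LEMMA A1.** *In the setting of § 2, suppose that from every initial condition the iterates of (3) converge in probability to a solution of (2). Then (4) holds.*

*Proof.* Suppose that $\alpha\le0$, and take $w\ne0$ with $w'Q=\lambda w'$ and $\operatorname{Re}\lambda=\alpha$. Fix $z_1$, let $z^*$ be its limit, and put
$$\zeta_t=w'e_t,\qquad \pi_t=\prod_{k=1}^{t-1}(1-\lambda/k),\qquad \eta_t=\zeta_t/\pi_t.$$
We have $|\pi_t|\ge\prod_{k<t}(1+|\alpha|/k)\ge\max(1,\kappa t^{|\alpha|})$ for some $\kappa>0$, because $\log(1+s)\ge s-s^2/2$ for $s\ge0$. By (5),
$$\eta_{t+1}-\eta_t=-\frac{w'(g_t-Qe_t)}{t\,\pi_{t+1}}.$$
By (6), these increments have mean zero and are mutually orthogonal.

The proof of (9) made no assumption on the signs of $\alpha$ and $b$. Taking $b=2\alpha-\frac12$ and using (6), we find $E|\eta_{t+1}-\eta_t|^2=O(t^{-3/2})$. So $\eta_t$ has a mean square limit $\eta$, and
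$$E|\eta|^2=|\eta_1|^2+\sum_{t\ge1}E|\eta_{t+1}-\eta_t|^2.$$
But $|\eta_t|\le|\zeta_t|\to0$ in probability, so $\eta=0$. Hence $\zeta_1=\zeta_2=0$ with probability one. Thus (11) holds for every $z_1$, which forces $w=0$ as in § 3, a contradiction. □
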